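\documentclass[12pt]{iopart}
\eqnobysec
\usepackage{iopams}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}

\title[Optimal control of the exchange evolution]{Optimal control of the exchange evolution of two coupled spinning particles: rigidity and fast-forwarding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The optimal control of two classical spins of equal length, driven by a common magnetic field and a scalar coupling, is considered with a whole evolution as the target. A single control of duration $T$ must reproduce, on all initial states, the exchange flow for a time $\tau$.

The minimum of the quadratic objective functional is shown to be exactly $\tau^2/2T$, for all $\tau$ and all magnetic moments. Neither independent fields nor arbitrary bilinear couplings reduce the amount of interaction needed. A small enough uniform error, independent of $\tau$, saves at most a constant factor for large $\tau$. These bounds are deduced from known quasi-morphisms of symplectic topology.

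Then it is shown that this rigidity disappears when a small set of initial states is discarded. Let $\tau\geq1$ and $0<\varepsilon,\delta\leq 1/10$. If the magnetic moments are different and non-zero, the evolution can be reproduced with error $\delta$, outside a set of measure $\varepsilon$, by a control whose length is polynomial in $\varepsilon^{-1}\log(\tau/\delta)$. A length $\log(\tau/4\pi)$ is necessary. For equal moments, which is the completely integrable case, a length $\tau-4\pi$ is necessary.
\end{abstract}

\maketitle

\section{Introduction}

In this paper the cost of reproducing a prescribed evolution of two coupled spinning particles is estimated from below and from above. It turns out to change exponentially when a small set of initial states is disregarded.

Delgado-T\'ellez, Ibort, Rodr\'iguez de la Pe\~na and Salmoni \cite{De15} reduced the Euler-Lagrange equations of two coupled spins to a control system on $S^2\times S^2$, whose controls are a uniform magnetic field and an exchange coupling. For identical particles they found that Pontryagin's equations are completely integrable and that the controls are constant along normal extremals. Up to a rigid rotation, such a control produces the exchange flow $E_\tau$, the precession of the two spins around their sum.

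The target in \cite{De15} is a single state. In the applications that motivate that work, however, the target is a gate, and the same control has to act correctly on every initial state. We will ask how far the constant controls can be improved upon in this task, in particular when different magnetic moments allow the spins to be addressed separately.

For two quantum spins $1/2$, the least amount of interaction needed to produce a gate was determined by Khaneja, Brockett and Glaser \cite{Kh01} (see also \cite{Vi02}). It is bounded, since the gates form a compact group. Producing a long evolution at a cost much smaller than its duration is called fast-forwarding in quantum computation \cite{At17}.

The gates of classical spins lie instead in an infinite-dimensional group of Hamiltonian diffeomorphisms. Approximate controllability in such groups has been proved, for other systems, by Berger and Turaev \cite{Be22}, by Kazandjian, Pozzoli and Sigalotti \cite{Kz25}, and by Beauchard and Pozzoli \cite{Be26}. Those results tell which maps can be approximated. Obstructions to short factorisations of the iterates of a Hamiltonian map have been studied by Polterovich \cite{Po02}, while the flexibility of such maps outside sets of small measure goes back to Katok \cite{Ka73}. We are not aware of earlier estimates for the cost of the gates of coupled classical spins.

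More precisely, let the length of a control be the time integral of its Euclidean norm, so that the constant control produces $E_\tau$ with length $\tau$. For spins of equal length, $\tau\geq 1$ and $0<\varepsilon,\delta\leq1/10$, we will prove the following.
\begin{itemize}
\item To produce $E_\tau$ exactly, the least length is $\tau$, whatever the magnetic moments (Theorem \ref{th:exact}).
\item To produce it with a uniform error $\delta_0$, a small absolute constant, a length $\tau/4-C$ is necessary (Theorem \ref{th:uniform}).
\item To produce it with error $\delta$ outside a set of measure $\varepsilon$, a length $\log(\tau/4\pi)$ is always necessary. For equal moments a length $\tau-4\pi$ is necessary (Theorem \ref{th:measure}).
\item For different non-zero moments, the last task can be performed with length $C_\mu(\varepsilon^{-1}\log(\tau/\delta))^C$ (Theorem \ref{th:fast}).
\end{itemize}
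Here $C$ is absolute and $C_\mu$ depends only on the moments.

The first two statements are short deductions from deep results of Entov and Polterovich \cite{En03,En09}, Eliashberg and Polterovich \cite{El10}, Fukaya, Oh, Ohta and Ono \cite{Fu19}, and Kawamoto \cite{Kw22}. Most of the work goes into the last one, which borrows two ideas. The first is the successive correction of errors by commutators, as in the Solovay-Kitaev algorithm \cite{Da06}; it is run here as a Newton scheme with shrinking analytic norms, as in KAM theory. The second is the exponential distortion of unipotent integer matrices, due to Lubotzky, Mozes and Raghunathan \cite{Lu00}.

The control problem is described in Sect.~\ref{sec:problem} and the lower bounds are obtained in Sect.~\ref{sec:lower}. An efficient synthesis of smooth Hamiltonian flows is developed in Sects.~\ref{sec:small}--\ref{sec:synthesis}, and it is applied to the exchange evolution in Sect.~\ref{sec:toral}.

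\section{The gates of two coupled spinning particles}\label{sec:problem}

A state is a pair $q=(\bS_1,\bS_2)\in M=S^2\times S^2$ of unit vectors $\bS_\alpha=(x_\alpha,y_\alpha,z_\alpha)$. We use on $M$ the Euclidean distance of $\mathbb{R}^6$ and the uniform probability measure. For maps we write $\dist(\phi,\phi')=\max_q|\phi(q)-\phi'(q)|$. The letter $C$ denotes positive absolute constants that may change from line to line.

In vector notation, the reduced control equations of \cite[Sect.~4.2]{De15} are
\begin{equation}\label{system}
\dot{\bS}_1=\bS_1\wedge(\mu_1\mathbf{B}+\kappa\bS_2)\,,\qquad
\dot{\bS}_2=\bS_2\wedge(\mu_2\mathbf{B}+\kappa\bS_1)\,,
\end{equation}
where $\mu_1,\mu_2$ are the magnetic moments. The controls $\mathbf{B}(t)\in\mathbb{R}^3$ and $\kappa(t)\in\mathbb{R}$ will be piecewise smooth on $[0,T]$. The objective functional and the length of a control are
$$
J=\frac12\int_0^T(|\mathbf{B}|^2+\kappa^2)\,dt\,,\qquad
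\ell=\int_0^T(|\mathbf{B}|^2+\kappa^2)^{1/2}\,dt\,.
$$
The \emph{gate} of the control is the map $\Phi\colon q(0)\mapsto q(T)$. We have $J\geq\ell^2/2T$, and a piecewise constant control can be reparametrised so that equality holds. Thus it suffices to estimate lengths.

The Poisson bracket on $M$ is
$$
\{f,g\}=\sum_{\alpha=1,2}\frac{\partial f}{\partial\bS_\alpha}\cdot\Big(\bS_\alpha\wedge\frac{\partial g}{\partial\bS_\alpha}\Big)\,,
$$
and a Hamiltonian $H$ generates the flow with $\dot f=\{f,H\}$. Eqs.~(\ref{system}) correspond to $H=\mathbf{B}\cdot(\mu_1\bS_1+\mu_2\bS_2)+\kappa c$, where $c=\bS_1\cdot\bS_2$. We will use two standard rules. If $F_t$ and $G_t$ generate $\phi_t$ and $\chi_t$, then $(G_t-F_t)\circ\phi_t$ generates $\phi_t^{-1}\chi_t$. If $\chi$ is a fixed symplectic map, then $F_t\circ\chi$ generates $\chi^{-1}\phi_t\chi$.

The \emph{exchange evolution} $E_t$ is the flow of $c$. Put $\bS_\pm=\bS_1\pm\bS_2$ and $r=|\bS_+|$, so that $c=r^2/2-1$. Then $E_t$ fixes $\bS_+$ and turns $\bS_-$ around it through the angle $tr$:
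\begin{equation}\label{exchange}
\bS_-\circ E_t=\cos(tr)\,\bS_-+\frac{\sin(tr)}{r}\,\bS_-\wedge\bS_+\,.
\end{equation}

Our lower bounds will allow more resources than (\ref{system}) does. An \emph{extended control} is a Hamiltonian
$$
H_t=\mathbf{b}_1(t)\cdot\bS_1+\mathbf{b}_2(t)\cdot\bS_2+\bS_1\cdot K(t)\bS_2\,,
$$
with independent fields $\mathbf{b}_\alpha$ and an arbitrary real $3\times3$ matrix $K$. Its \emph{interaction cost} is $\cI=\int_0^T\|K(t)\|\,dt$, with the operator norm, so the fields are free of charge. For the system (\ref{system}) we have $\cI=\int|\kappa|\,dt\leq\ell$.

The linear part of $H_t$ generates a path $R_t$ in the group $\mathcal{G}=SO(3)\times SO(3)$ of local rotations. Hence the gate factorises as
\begin{equation}\label{frame}
\Phi=R_T\Psi_T\,,
\end{equation}
where $\Psi_t$ is generated by $\bS_1\cdot\tilde K(t)\bS_2$ with $\|\tilde K(t)\|=\|K(t)\|$. This Hamiltonian has zero mean and maximum modulus $\|K(t)\|$.

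\section{Lower bounds for the cost of the exchange evolution}\label{sec:lower}

\subsection{Quasi-morphisms and the optimality of constant controls}

Let $\mathrm{Ham}(M)$ be the group of Hamiltonian diffeomorphisms of $M$. A real function $\zeta$ on it is a quasi-morphism if $|\zeta(\phi\chi)-\zeta(\phi)-\zeta(\chi)|$ is bounded independently of $\phi$ and $\chi$. Since the two spheres have the same area, there are two quasi-morphisms $\zeta_-$ and $\zeta_+$ which, suitably normalised, have the following properties.

\begin{itemize}
\item[(Q1)] If $\phi$ is generated by a Hamiltonian $H_t$ of zero mean, then $|\zeta_\pm(\phi)|\leq\int\max|H_t|\,dt$ \cite{En03}.
\item[(Q2)] Let $\phi_t$ be the flow of a time-independent $H$ of zero mean. If $H$ has the constant value $H_0$ on the sphere $\{\bS_+=0\}$, then $\zeta_-(\phi_t)=tH_0$ \cite{En09}.
\item[(Q3)] The same holds for $\zeta_+$ and the torus $\{c=-1/2,\ z_1+z_2=0\}$. This is \cite[Thm.~1.1]{El10}, where the proof is outlined; for a complete treatment see \cite{Fu19}, together with \cite{Oa16} and \cite[Sect.~4]{Kw22}.
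\item[(Q4)] The difference $\zeta_+-\zeta_-$ is continuous for the uniform distance \cite[Thm.~3 and its proof]{Kw22}.
\end{itemize}

A local rotation is the time-one map of a linear Hamiltonian bounded by $2\pi$. Therefore (\ref{frame}) and (Q1) give, for the gate of any extended control,
\begin{equation}\label{qgate}
|\zeta_\pm(\Phi)|\leq\cI+C\,.
\end{equation}
The function $c$ has zero mean, so (Q2) and (Q3) give
\begin{equation}\label{qexchange}
\zeta_-(E_\tau)=-\tau\,,\qquad\zeta_+(E_\tau)=-\tau/2\,.
\end{equation}
Notice that the sphere in (Q2) is a set on which $|c|$ attains its maximum. This is what makes the next bound sharp.

\begin{theorem}\label{th:exact}
Fix $\tau\geq0$. An extended control with gate $E_\tau$ has $\cI\geq\tau$. More generally, if the gates of a sequence of extended controls converge in measure to $E_\tau$, then $\liminf\cI_k\geq\tau$.

In particular, for any $\mu_1,\mu_2$, the minimum of $J$ among the controls of (\ref{system}) with gate $E_\tau$ is $\tau^2/2T$. It is attained only by $\mathbf{B}=0$, $\kappa=\tau/T$.
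\end{theorem}

For the proof we may assume that $\cI_k\to\cI<\infty$. By (\ref{frame}) and Gronwall's inequality the gates $\Phi_k$ are bounded in $C^2$, so they converge to $E_\tau$ in $C^1$. Fix an integer $j\geq1$. Then $\Phi_k^jE_{-j\tau}$ tends to the identity in $C^1$. Using generating functions, these maps are generated by Hamiltonians that tend uniformly to zero, and (Q1) gives $\zeta_-(\Phi_k^jE_{-j\tau})\to0$.

Repeating a control $j$ times produces the gate $\Phi_k^j$ with interaction cost $j\cI_k$. Hence (\ref{qgate}) and (\ref{qexchange}) yield $j\tau\leq j\cI+C$. Letting $j\to\infty$ we get $\cI\geq\tau$.

It follows that $J\geq\frac12\int\kappa^2dt\geq\tau^2/2T$. Equality forces $\mathbf{B}=0$ and $|\kappa|=\tau/T$ almost everywhere. The gate is then $E_s$ with $s=\int\kappa\,dt$. By (\ref{exchange}) we must have $s=\tau$, and so $\kappa=\tau/T$. \done

In Theorem \ref{th:exact} the error tends to zero while $\tau$ is fixed. The second quasi-morphism allows for an error that does not depend on $\tau$.

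\begin{theorem}\label{th:uniform}
There are absolute constants $\delta_0>0$ and $C$ such that, for all $\tau\geq0$, every extended control whose gate satisfies $\dist(\Phi,E_\tau)\leq\delta_0$ has $\cI\geq\tau/4-C$.
\end{theorem}

Indeed, put $\zeta=\zeta_+-\zeta_-$. By (Q4) there is $\delta_0$ such that $|\zeta(\chi)|\leq1$ whenever $\dist(\chi,\mathrm{id})\leq\delta_0$. This applies to $\chi=\Phi E_{-\tau}$. Hence $\zeta(\Phi)\geq\tau/2-C$ by (\ref{qexchange}), whereas $\zeta(\Phi)\leq2\cI+C$ by (\ref{qgate}). \done

\subsection{Approximation in measure and the case of identical particles}

We say that $\Phi$ is an \emph{$(\varepsilon,\delta)$-approximation} of $E_\tau$ if $|\Phi(q)-E_\tau(q)|\leq\delta$ outside a set of measure at most $\varepsilon$.

\begin{theorem}\label{th:measure}
Let $0<\varepsilon,\delta\leq1/10$ and $\tau\in\mathbb{R}$. If the gate of an extended control is an $(\varepsilon,\delta)$-approximation of $E_\tau$, then $|\tau|\leq4\pi e^{\cI}$. If it is a control of (\ref{system}) with $\mu_1=\mu_2$, then $\cI\geq|\tau|-4\pi$.
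\end{theorem}

To prove it, let $\Delta=(\Delta_1,\Delta_2)$ be the difference of two trajectories of $\Psi_t$. The equations of motion give
$$
\frac12\frac{d}{dt}|\Delta|^2\leq2\|K\|\,|\Delta_1|\,|\Delta_2|\leq\|K\|\,|\Delta|^2\,.
$$
Thus the gate is Lipschitz with constant $e^{\cI}$.

We may assume $|\tau|\geq4\pi$. A state with $0<r<2$ is determined by $r$ and the orthogonal directions of $\bS_+$ and $\bS_-$, since $|\bS_-|=\sqrt{4-r^2}$. In these variables the measure is $\frac12r\,dr$ times the invariant measure on pairs of directions.

For $q$ in the set $\{1\leq r\leq3/2\}$, which has measure $5/16$, let $q'$ be obtained by increasing $r$ by $\pi/|\tau|\leq1/4$. The map $q\mapsto q'$ expands the measure, and $2\varepsilon<5/16$. Hence for some $q$ neither $q$ nor $q'$ is exceptional.

We have $|q-q'|\leq2\pi/|\tau|$. By (\ref{exchange}) the vectors $\bS_-$ of $E_\tau q$ and $E_\tau q'$ point in opposite directions, and their lengths add up to more than $2$. Therefore $|E_\tau q-E_\tau q'|\geq\sqrt2$, and
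$$
2\pi e^{\cI}/|\tau|\geq\sqrt2-2\delta\geq1\,.
$$
This proves the first assertion.

If $\mu_1=\mu_2$, the field term Poisson commutes with $c$. The gate is then $RE_s$, with $R\in\mathcal{G}$ and $s=\int\kappa\,dt$. Since $E_s$ preserves the measure, $R$ is an $(\varepsilon,\delta)$-approximation of $E_{\tau-s}$. But $R$ has zero interaction cost, so $|\tau-s|\leq4\pi$ by the first assertion. Finally, $\cI\geq|s|$. \done

\section{Fast-forwarding of spinning particles with different magnetic moments}

From now on we assume that $\mu_1\mu_2(\mu_1-\mu_2)\neq0$. With $\kappa=0$, constant fields generate the elements $(\mu_1X,\mu_2X)$, $X\in\mathfrak{so}(3)$, of the Lie algebra of $\mathcal{G}$. Together with their brackets $(\mu_1^2[X,X'],\mu_2^2[X,X'])$ they span it. By the Chow-Rashevskii theorem and compactness, every local rotation is the gate of a piecewise constant control of length at most some constant $C_\mu\geq1$.

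A \emph{word of length $m$} will be a product of $m$ maps, each of them a local rotation or an $E_t$ with $|t|\leq1$. It is the gate of a piecewise constant control with $\ell\leq C_\mu m$. Our task is thus to approximate $E_\tau$ by a short word.

\subsection{Products and commutators of flows close to the identity}\label{sec:small}

Let $\cP_n$ be the space of real polynomial functions on $M$ of degree at most $n$ in each spin. It has dimension $(n+1)^4$. By Bernstein's inequality on great circles, the gradient of $p\in\cP_n$ along either sphere is at most $n\|p\|_\infty$. Hence for $p\in\cP_n$ and $p'\in\cP_m$,
\begin{equation}\label{bernstein}
\{p,p'\}\in\cP_{n+m}\,,\qquad\|\{p,p'\}\|_\infty\leq2nm\|p\|_\infty\|p'\|_\infty\,.
\end{equation}

For $0<\rho\leq1$ we define
$$
\|f\|_\rho=\inf\Big\{\sum_{m\geq0}e^{\rho m}\|p_m\|_\infty\ :\ f=\sum_{m\geq0}p_m\,,\ p_m\in\cP_m\Big\}\,.
$$
This is a Banach algebra norm which is $\mathcal{G}$-invariant and increases with $\rho$. The Hamiltonian vector field of $f$ is bounded by $C\|f\|_\rho/\rho$. Cutting a nearly optimal series at degree $n$ gives
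\begin{equation}\label{truncation}
f=p+g\,,\quad p\in\cP_n\,,\quad\|p\|_\infty\leq2\|f\|_\rho\,,\quad\|g\|_{\rho/2}\leq2e^{-n\rho/2}\|f\|_\rho\,.
\end{equation}

For $0<\sigma<\rho$ we also have
\begin{equation}\label{iterated}
\|\{\cdots\{g,f_1\},\ldots,f_k\}\|_{\rho-\sigma}\leq k!\,(3/\sigma^2)^k\,\|g\|_\rho\prod_{i=1}^k\|f_i\|_\rho\,.
\end{equation}
It is enough to check this on polynomials of degrees $m_0,\ldots,m_k$ with sum $m$. In that case (\ref{bernstein}) produces a factor at most $(2m)^km_1\cdots m_k$, and we use $m^ke^{-\sigma m/2}\leq k!(2/\sigma)^k$ and $m_ie^{-\sigma m_i/2}\leq2/(e\sigma)$.

Let $\phi$ be the flow, between any two times, of a Hamiltonian with $\int\|F_t\|_\rho\,dt\leq\eta\leq\sigma^2/6$. Iterating $\dot g=\{g,F_t\}$ gives the Dyson series of $g\circ\phi$. By (\ref{iterated}) its $k$th term has $(\rho-\sigma)$-norm at most $(3\eta/\sigma^2)^k\|g\|_\rho$, and the same quantity bounds the $k$th remainder uniformly. Consequently
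\begin{eqnarray}
\|g\circ\phi-g\|_{\rho-\sigma}\leq6\eta\sigma^{-2}\|g\|_\rho\,,\label{dyson1}\\
\Big\|g\circ\phi-g-\Big\{g,\int F_t\,dt\Big\}\Big\|_{\rho-\sigma}\leq18\eta^2\sigma^{-4}\|g\|_\rho\,.\label{dyson2}
\end{eqnarray}

We denote by $\cU_\rho(f,\lambda)$ the set of time-one maps of Hamiltonians $F_t$, piecewise continuous in $t$ for the norm $\|\cdot\|_\rho$, such that $\|F_t-f\|_\rho\leq\lambda$ for $0\leq t\leq1$. By time reversal, their inverses belong to $\cU_\rho(-f,\lambda)$.

\begin{lemma}\label{le:products}
Let $\phi_i\in\cU_\rho(f_i,\lambda_i)$ for $1\leq i\leq N$, with $\sum_i(\|f_i\|_\rho+\lambda_i)\leq\eta\leq\rho^2/96$. Then:

(a) $\phi_1\cdots\phi_N\in\cU_{\rho/2}(f,C\eta^2\rho^{-2})$ for some $f$ with $\|f-\sum f_i\|_\rho\leq\sum\lambda_i$.

(b) $\phi_1^{-1}\phi_2^{-1}\phi_1\phi_2\in\cU_{\rho/2}\big(\{f_1,f_2\},\,C\eta(\lambda_1+\lambda_2)\rho^{-2}+C\eta^3\rho^{-4}\big)$.
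\end{lemma}

For (a), concatenation gives a Hamiltonian $F_t$ on $[0,1]$ that generates the product and has $\int\|F_t\|_\rho\,dt\leq\eta$. Put $f=\int F_t\,dt$, and let $\phi_s^t$ be the flow of $sF_t$. By variation of constants, the path $s\mapsto\phi_s^1$, which joins the identity to the product, is generated by
$$
\int_0^1F_t\circ\phi_s^t\circ(\phi_s^1)^{-1}\,dt\,.
$$
Now apply (\ref{dyson1}) with $\sigma=\rho/2$.

For (b), let $F_s$ be the Hamiltonian of $\phi_1$ and $\phi_1^s$ its flow. The path $(\phi_1^s)^{-1}\phi_2^{-1}\phi_1^s\phi_2$ is generated by $(F_s\circ\phi_2-F_s)\circ\phi_1^s$. Apply (\ref{dyson2}) and (\ref{iterated}) to the function in parentheses, and then (\ref{dyson1}) to its composition with $\phi_1^s$, with $\sigma=\rho/4$ each time. \done

\subsection{Polynomial Hamiltonians generated by the field and the coupling}\label{sec:polynomial}

In this subsection we fix an integer $n\geq2$ and $\rho\in[1/n,1]$, and we put $\Lambda=ne^{n\rho}$. Given $A\geq1$, a function $f$ will be called \emph{$A$-accessible} if it has the following two properties.
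\begin{itemize}
\item $\|f\|_{\rho/A}\leq\Lambda^A$.
\item Whenever $0<\eta\leq\Lambda^{-A}$ and $|s|\leq\eta$, the set $\cU_{\rho/A}(sf,\eta^{1+1/A})$ contains a word of length at most $(n\log(1/\eta))^A$.
\end{itemize}
These functions form a symmetric set which grows with $A$. It contains the constants of modulus at most one, because they generate the empty word.

\begin{lemma}\label{le:closure}
For every $A$ there is $A'$, independent of $n$ and $\rho$, such that:

(a) If $f,g$ are $A$-accessible and $R\in\mathcal{G}$, then $f\circ R$ and $\{f,g\}$ are $A'$-accessible.

(b) If $f$ lies in the $\|\cdot\|_{\rho/A}$-closed convex hull of the $A$-accessible functions, then $\Lambda^Af$ is $A'$-accessible.
\end{lemma}

The norm bounds follow from (\ref{iterated}) and $1/\rho\leq n\leq\Lambda$. To construct the words, let $|s|\leq\eta\leq\Lambda^{-A'}$. We write $O^*$ for a bound that holds up to a power of $\Lambda\log(1/\eta)$ depending only on $A$. By taking $A'$ large, such a factor can be made smaller than any prescribed positive power of $1/\eta$. In particular the hypothesis of Lemma \ref{le:products} will be satisfied below.

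For $f\circ R$ we conjugate the word by $R$. For $\{f,g\}$ we write $s=s_1s_2$ with $|s_i|\leq\eta^{1/2}$, and take the words for $s_1f$ and $s_2g$ with parameter $\eta^{1/2}$. By Lemma \ref{le:products}(b) their commutator lies in $\cU_{\rho/(2A)}(s\{f,g\},O^*(\eta^{1+1/(2A)}))$. This proves (a).

For (b), approximate $f$ within $\eta$ by a finite convex combination $\sum a_if_i$ of $A$-accessible functions. Use (\ref{truncation}) at degree $m=\lceil2An\log(1/\eta)\rceil$ to write $f_i=p_i+g_i$, with $\|g_i\|_{\rho/(2A)}\leq2\eta\Lambda^A$. By Carath\'eodory's theorem in $\cP_m$, we can change the weights without changing $\sum a_ip_i$ so that at most $N=(m+1)^4+1$ of them are non-zero. With the new weights,
$$
\Big\|f-\sum a_if_i\Big\|_{\rho/(2A)}\leq5\eta\Lambda^A\,.
$$
Take the words for $s\Lambda^Aa_if_i$ with parameter $\Lambda^A\eta$. By Lemma \ref{le:products}(a) their product lies in $\cU_{\rho/(4A)}(s\Lambda^Af,O^*(\eta^{1+1/A}))$. Its length is at most $N(n\log(1/\eta))^A$, as required. \done

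\begin{lemma}\label{le:polynomials}
There is an absolute constant $A\geq2$ such that every $p\in\cP_n$ with $\|p\|_\infty\leq1$ is $A$-accessible.
\end{lemma}

In the proof, accessible will mean $A$-accessible for some absolute $A$. This is legitimate because the applications of Lemma \ref{le:closure} will be nested only a bounded number of times. A complex function is accessible if its real and imaginary parts are.

Let $V_{l,m}$ be spanned by the products of real spherical harmonics of degrees $l$ in $\bS_1$ and $m$ in $\bS_2$, so that $\cP_n=\bigoplus_{l,m\leq n}V_{l,m}$. We call $V_{l,m}$ accessible if all functions in its $L^2$ unit ball are. By Lemma \ref{le:closure}(b) it suffices to show this for all $l,m\leq n$.

These spaces are absolutely irreducible and pairwise inequivalent representations of $\mathcal{G}$. If $f'\neq0$ is the projection of $f$ on $V_{l,m}$, Schur's orthogonality relations give, for $p\in V_{l,m}$,
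$$
p=\frac{\dim V_{l,m}}{\|f'\|_{L^2}^2}\int_{\mathcal{G}}\langle p,f'\circ R\rangle\,f\circ R\;dR\,.
$$
Hence, by Lemma \ref{le:closure}, \emph{$V_{l,m}$ is accessible as soon as some accessible function has a projection on it of norm at least $n^{-C}$.} We exhibit such functions in three steps.

\medskip\noindent\textit{Step 1: the functions $z_1\circ E_t$, $|t|\leq7n$, are accessible.}
Their flows are local rotations conjugated by $E_t$, hence words of length at most $Cn$. Only the norm has to be checked. With $\gamma=x_1y_2-y_1x_2=\{z_1,c\}$, Eq.~(\ref{exchange}) reads
\begin{equation}\label{conjugate}
z_1\circ E_t=\frac{z_1+z_2}{2}+\cos(tr)\frac{z_1-z_2}{2}+\frac{\sin(tr)}{r}\gamma\,.
\end{equation}
Put $c=\cos\vartheta$. Then $\cos(tr)=\cos(2t\cos(\vartheta/2))$ is an even, $2\pi$-periodic entire function of $\vartheta$, bounded by $e^{3|t|\rho}$ for $|\mathrm{Im}\,\vartheta|\leq2\rho$. Since $\cos(m\vartheta)\in\cP_m$, its Fourier series shows that $\|\cos(tr)\|_\rho\leq C\rho^{-1}e^{3|t|\rho}$. Integration in $t$ takes care of $\sin(tr)/r$. Thus $\|z_1\circ E_t\|_\rho\leq\Lambda^C$.

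\medskip\noindent\textit{Step 2: the spaces $V_{l,l}$, $1\leq l\leq n$, are accessible.}
The odd part in $t$ of (\ref{conjugate}) is the accessible function $f_t=-t^{-1}\{z_1,\cos(tr)\}$. The addition theorem for spherical Bessel functions \cite[\S10.60]{DLMF} states that
$$
\frac{\sin(tr)}{tr}=\sum_{l\geq0}(-1)^l(2l+1)\,j_l(t)^2P_l(c)\,,
$$
where the Legendre polynomial $P_l(c)$ belongs to $V_{l,l}$. Put $\psi(t)=tj_l(t)$. Multiplying the series by $t$ and differentiating in $t$, we find that the projection of $f_t$ on $V_{l,l}$ is
\begin{equation}\label{projection}
(-1)^{l+1}(2l+1)\,t^{-1}(\psi^2/t)'\,\{z_1,P_l(c)\}\,.
\end{equation}
The last bracket has squared $L^2$ norm $l(l+1)/(3(2l+1))\geq2/9$. Indeed, $x_1,y_1,z_1$ contribute equally to the Casimir operator, and $\|P_l(c)\|_{L^2}^2=1/(2l+1)$.

Now $\psi''+U\psi=0$ with $U=1-l(l+1)/t^2$. For $t\geq2l+2$ we have $U\geq3/4$ and $U'>0$, so $\psi^2+\psi'^2/U$ is non-increasing. Its limit at infinity is $1$. By Sturm's comparison theorem $\psi$ has two zeros in $[2l+2,2l+10]$, and hence a critical point $t\leq7n$ in this interval. There $\psi^2\geq1$ and $(\psi^2/t)'=-\psi^2/t^2$. For this $t$ the projection (\ref{projection}) has norm at least $t^{-3}$.

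\medskip\noindent\textit{Step 3: the remaining spaces.}
Put $w_\alpha=x_\alpha+iy_\alpha$. Both $w_\alpha^l$ and $z_\alpha w_\alpha^{l-1}$ are spherical harmonics of degree $l$. For $1\leq k\leq m\leq n$ and $l+k\leq n$ we compute
$$
\{w_1^lw_2^m,\,w_1^k\bar w_2^k\}=2imk\,|w_2|^{2k-2}\;w_1^{l+k}z_2w_2^{m-k}\,.
$$
The scalar product of this function with $w_1^{l+k}z_2w_2^{m-k}$, whose norm is at most one, has modulus
$$
2mk\int(1-z_1^2)^{l+k}z_2^2(1-z_2^2)^{m-1}\geq n^{-C}\,,
$$
as is seen by restricting to $|z_1|,|z_2|\leq n^{-1/2}$. Thus, if $V_{l,m}$ is accessible, so is $V_{l+k,m-k+1}$.

Starting from $l=m$, one application of this rule gives all $V_{l,m}$ with $l>m\geq1$ and $l-m$ odd. A second application, with $k=1$, gives those with $l-m$ even. Next, $\{w_1^lz_2,z_1z_2\}=-il\,w_1^lz_2^2$ has projection $-il\,w_1^l/3$ on $V_{l,0}$, so these spaces are accessible too. The case $l<m$ follows by interchanging the spins, and $V_{0,0}$ consists of constants. \done

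\subsection{Synthesis of smooth Hamiltonian flows}\label{sec:synthesis}

Lemma \ref{le:polynomials} reproduces a small flow with an error of higher order. We now correct that error repeatedly.

\begin{lemma}\label{le:newton}
There are absolute constants $b$ and $\rho_*\leq1/2$ with the following property. If $0<\rho\leq\rho_*$ and $0<\delta\leq1/10$, every $\phi\in\cU_\rho(0,\rho^b)$ is at distance at most $\delta$ from a word of length at most $(\rho^{-1}\log(1/\delta))^C$.
\end{lemma}

Let $A$ be as in Lemma \ref{le:polynomials}, $\beta=1/(8A)$ and $\rho_*=(2A)^{-1/\beta}$. The constant $b$ will be large in terms of $A$.

Suppose that $\phi\in\cU_\rho(0,\eta)$ with $\eta\leq\rho^b$. By Lemma \ref{le:products}(a) with one factor, $\phi\in\cU_{\rho/2}(f,C\eta^2\rho^{-2})$ for some $f$ with $\|f\|_\rho\leq\eta$. Take $n=\lceil\log(1/\eta)/(2A\rho)\rceil$. Then (\ref{truncation}) gives
$$
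f=2\eta p+g\,,\qquad p\in\cP_n\,,\quad\|p\|_\infty\leq1\,,\quad\|g\|_{\rho/2}\leq2\eta^{1+1/(4A)}\,.
$$
For large $b$ we have $n\rho\geq1$ and $n\leq\rho^{-1}\log(1/\eta)\leq\eta^{-1/b}\log(1/\eta)$. Hence
$$
\Lambda^A\leq(en)^A\eta^{-1/2}\leq1/(2\eta)\,.
$$
Lemma \ref{le:polynomials} provides a word $W\in\cU_{\rho/A}(2\eta p,(2\eta)^{1+1/A})$, of length at most $(\rho^{-1}\log(1/\eta))^{2A}$. By Lemma \ref{le:products}(a), $\phi W^{-1}$ is generated by a Hamiltonian whose $\rho/(2A)$-norm is at most $C(\eta^{1+1/(4A)}+\eta^2\rho^{-2})$. Therefore, for large $b$,
$$
\phi W^{-1}\in\cU_{\rho/(2A)}(0,\eta^{1+\beta})\,.
$$
The choice of $\rho_*$ ensures that $\eta^{1+\beta}\leq(\rho/(2A))^b$, so the step can be repeated.

We obtain $\phi=\phi_kW_{k-1}\cdots W_0$, where
$$
\phi_k\in\cU_{\rho_k}(0,\eta_k)\,,\qquad\rho_k=(2A)^{-k}\rho\,,\qquad\eta_k=\rho^{\,b(1+\beta)^k}\,.
$$
The distance from $\phi$ to the word is $\dist(\phi_k,\mathrm{id})\leq C\eta_k/\rho_k\leq\eta_k^{1/2}$. We stop at the first $k$ with $\eta_k\leq\delta^2$. For $j<k$ we have $(1+\beta)^j\leq\log(1/\eta_j)\leq2\log(1/\delta)$, and hence $\rho_j^{-1}\leq\rho^{-1}(\log(1/\delta))^C$. Adding the lengths of the $W_j$ completes the proof. \done

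The construction of Sect.~\ref{sec:toral} needs cut-off functions, so we pass from analytic to Gevrey Hamiltonians. Fix a finite atlas of $M$ whose charts extend analytically beyond their closures. We say that $H$ has \emph{size at most $L$}, with $L\geq2$, if in these charts
$$
|\partial^\nu H|\leq L^{|\nu|+1}(|\nu|!)^2
$$
for all multi-indices $\nu$. By the formulas of Leibniz and Fa\`a di Bruno, bounds of this form are preserved by products and compositions, with $L$ replaced by $L^C$. There are cut-off functions of size $C/\sigma$ that pass from $0$ to $1$ on an interval of length $\sigma\leq1$ (see \cite{Ro93} for Gevrey classes).

\begin{proposition}\label{pr:synthesis}
Let $0<\delta\leq1/10$. A product of $m$ time-one maps of time-independent Hamiltonians of size at most $L$ is at distance at most $\delta$ from a word of length at most $(mL\log(1/\delta))^C$.
\end{proposition}

Let $H$ be one of these Hamiltonians and $\phi_H^t$ its flow. For $|t|\leq1$ the flow is Lipschitz with constant $\Gamma=\exp(CL^3)$. It is enough to approximate each factor within $\delta/(m\Gamma^m)$, so we may assume $m=1$.

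The $k$th power of the Laplacian of $M$, applied to $H$, is bounded by $(CL)^{2k+1}((2k)!)^2$. Optimising in $k$, the component of $H$ in $V_{l,l'}$, with $\max(l,l')=j$, has $L^2$ norm at most $CL\exp(-\sqrt{j/L}/C)$. Its supremum is at most $2j+1$ times larger.

Put $\delta_1=\delta/(C\Gamma^2)$. By these bounds and Bernstein's inequality, the projection $p$ of $H$ on $\cP_n$ satisfies $\|H-p\|_{C^1}\leq\delta_1$ for some $n$ with $1/\rho_*\leq n\leq(L\log(1/\delta))^C$.

Since $\|p\|_{1/n}\leq e(L+1)$, the choice $N=\lceil e(L+1)n^b\rceil$ gives $\phi_p^{1/N}\in\cU_{1/n}(0,n^{-b})$. By Lemma \ref{le:newton} this map is within $\delta_1/N$ of a word $W$ of length at most $(n\log(N/\delta_1))^C$. Gronwall's inequality gives $\dist(W,\phi_H^{1/N})\leq C\Gamma\delta_1/N$. Replacing the $N$ factors one at a time, we get $\dist(W^N,\phi_H^1)\leq C\Gamma^2\delta_1\leq\delta$. The word $W^N$ has the required length. \done

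\subsection{The exchange evolution as a short product of toral automorphisms}\label{sec:toral}

We are now in a position to construct the controls announced in the introduction.

\begin{theorem}\label{th:fast}
Let $\mu_1,\mu_2$ be different and non-zero, $\tau\geq1$ and $0<\varepsilon,\delta\leq1/10$. For every $T>0$ there is a piecewise constant control of the system (\ref{system}) whose gate is an $(\varepsilon,\delta)$-approximation of $E_\tau$, and for which
$$
\ell\leq C_\mu\big(\varepsilon^{-1}\log(\tau/\delta)\big)^C\,,\qquad J=\ell^2/2T\,.
$$
The exponent $C$ is absolute, and $C_\mu$ depends only on $\mu_1$ and $\mu_2$.
\end{theorem}

The proof divides most of $M$ into cells, each identified with a four-dimensional torus on which the exchange evolution acts by an integer matrix. A large power of this matrix has a short factorisation, and each factor agrees with a smooth Hamiltonian map outside a small set.

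\medskip\noindent\textit{The cells.}
Put $h=z_1+z_2$. On the set $\{|h|<r<2\}$, which has full measure, $r$ and $h$ generate commuting $2\pi$-periodic flows. The first turns $\bS_-$ around $\bS_+$, and the second turns both spins around the vertical axis. Together they act freely and transitively on each joint level set.

Let $\theta_1,\theta_2$ be the flow times, measured from the section given by $y_1=y_2=0$, $x_1+x_2>0$, $z_1>z_2$. This section is Lagrangian, so $(r,h,\theta_1,\theta_2)$ are action-angle coordinates. Explicitly,
\begin{equation}\label{angles}
e^{i\theta_1}=\frac{r(z_1-z_2)-2i\gamma}{\sqrt{4-r^2}\sqrt{r^2-h^2}}\,,\qquad e^{-i\theta_2}=\frac{w_1+w_2}{\sqrt{r^2-h^2}}\,.
\end{equation}
The measure is uniform in these coordinates, and $E_t$ adds $tr$ to $\theta_1$.

Divide the $(r,h)$ plane by a grid of side $a$, and keep the half-open squares on which $2-r\geq a$ and $r-|h|\geq a$. Their preimages in $M$ are the cells. For $a=\varepsilon/C$ their union $\Omega$ has measure at least $1-\varepsilon/2$. In each cell we write
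$$
r=a(j_1+u_1)\,,\qquad h=a(j_2+u_2)\,,\qquad\theta_i=2\pi v_i\,,
$$
with $j_1,j_2\in\mathbb{Z}$, $u\in[0,1)^2$ and $v\in(\mathbb{R}/\mathbb{Z})^2$. Then $\{v_i,u_i\}=1/(2\pi a)$.

Reading $u$ modulo $1$ identifies the cell with $(\mathbb{R}/\mathbb{Z})^4$. Thus a matrix in $SL(4,\mathbb{Z})$ acts in all cells at once, as a measure-preserving bijection of $\Omega$ which is in general discontinuous. We will use the shears, the linear changes of variables and the quarter turns
$$
\Sigma_Q(u,v)=(u,v+Qu)\,,\qquad D_Y(u,v)=(Yu,(Y^{\mathrm{T}})^{-1}v)\,,
$$
$$
\Pi_i\colon(u_i,v_i)\mapsto(v_i,-u_i)\,,\qquad i=1,2\,,
$$
where $Q$ is a symmetric integer matrix and $Y\in SL(2,\mathbb{Z})$. Put
$$
Q_0=\left(\begin{array}{cc}1&0\\0&0\end{array}\right),\qquad
Q_1=\left(\begin{array}{cc}0&1\\1&0\end{array}\right),\qquad
Y_\pm=\left(\begin{array}{cc}2&\pm1\\ \pm1&1\end{array}\right).
$$
Since $j_1$ is an integer, $E_{2\pi/a}=\Sigma_{Q_0}$ in every cell. The maps $\Sigma_{Q_0},\Sigma_{Q_1},\Pi_1,\Pi_2$ and their inverses will be called generators.

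\medskip\noindent\textit{A short factorisation.}
We claim that $\Sigma_{Q_0}^N$ is a product of at most $C\log^2(N+2)$ generators. This is a weak form of a special case of \cite{Lu00}, and it can be checked directly.

The maps $\Pi_i\Sigma_{Q_1}\Pi_i^{-1}$, $i=1,2$, are the $D_Y$ of the two elementary matrices that generate $SL(2,\mathbb{Z})$. Hence $D_{Y_+}$ and $D_{Y_-}$ are fixed products of generators. Moreover, $D_Y^{-1}\Sigma_QD_Y=\Sigma_{Y^{\mathrm{T}}QY}$ and $\Sigma_Q\Sigma_{Q'}=\Sigma_{Q+Q'}$.

In terms of the Fibonacci numbers $\mathsf{F}_k$, the first columns of $Y_\pm^k$ and $Y_\pm^{-k}$ are $(\mathsf{F}_{2k+1},\pm\mathsf{F}_{2k})$ and $(\mathsf{F}_{2k-1},\mp\mathsf{F}_{2k})$. Therefore
$$
\sum_\pm\big(Y_\pm^kQ_0Y_\pm^k-Y_\pm^{-k}Q_0Y_\pm^{-k}\big)=2(\mathsf{F}_{2k+1}^2-\mathsf{F}_{2k-1}^2)\,Q_0=2\mathsf{F}_{4k}\,Q_0\,.
$$
So the power $2\mathsf{F}_{4k}$ of $\Sigma_{Q_0}$ is a product of at most $Ck$ generators. Consecutive terms of the sequence $1,2\mathsf{F}_4,2\mathsf{F}_8,\ldots$ have ratios between $6$ and $7$. The greedy expansion of $N$ in this sequence has at most $C\log(N+2)$ terms, each with $k\leq C\log(N+2)$, and the claim follows.

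\medskip\noindent\textit{Smoothing the generators.}
Let $0<\sigma\leq1/10$. We claim that each generator coincides on $\Omega$, outside a set of measure $C\sigma$, with the time-one map of a Hamiltonian of size at most $(a\sigma)^{-C}$.

The Hamiltonian will be given by the same formula in every cell, with support in its interior, and will be zero elsewhere. Let $\chi$ be a cut-off function supported in $[\sigma,1-\sigma]$ and equal to $1$ on $[2\sigma,1-2\sigma]$. For $\Sigma_Q$ we take
$$
H=\pi a\,\chi(u_1)\chi(u_2)\;u\cdot Qu\,.
$$
Its flow fixes $u$, and $\dot v=Qu$ for $u\in[2\sigma,1-2\sigma]^2$.

The map $\Pi_1$ is a quarter turn of the square $0<u_1,v_1<1$ around its centre. Put $k=\lceil1/\sigma\rceil$ and
$$
\xi=\Big(u_1-\frac12,\,v_1-\frac12\Big)\,,\qquad g=(\xi_1^{2k}+\xi_2^{2k})^{1/(2k)}\,,
$$
so that $\max_i|\xi_i|\leq g\leq2^{1/(2k)}\max_i|\xi_i|$.

In the punctured $\xi$ plane with its standard bracket, the Hamiltonian $g^2$ is homogeneous of degree two. All its orbits therefore have the same period $\Theta\leq4$, the area of $\{g\leq1\}$. The quarter turn commutes with this flow and has order four on each orbit, so it is the flow at time $\pm\Theta/4$. By homogeneity the sign is the same on all orbits.

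Let $\chi_1$ be supported in $[\sigma,\frac12-\sigma]$ and equal to $1$ on $[2\sigma,\frac12-2\sigma]$, and take
$$
H=\pm\frac{\pi a\Theta}{2}\,\chi(u_2)\,\chi_1(g)\,g^2\,.
$$
Its flow preserves $g$ and $u_2$. Its time-one map is $\Pi_1$ on the region where $2\sigma\leq g\leq\frac12-2\sigma$ and $2\sigma\leq u_2\leq1-2\sigma$. The complement of this region has relative measure at most $C\sigma$. The map $\Pi_2$ is treated in the same way, and inverses are obtained by changing the sign of $H$.

It remains to bound the sizes. Around a point with $\sigma\leq g\leq1/2$, the function $\xi_1^{2k}+\xi_2^{2k}$ has positive real part on a complex ball of radius $\sigma/(Ck)$. So $g$ is holomorphic and bounded on that ball. Likewise, by (\ref{angles}), the functions $r$, $h$ and local branches of $\theta_1,\theta_2$ are holomorphic and bounded on complex balls of radius $a^C$ around the points of $\Omega$. Cauchy's estimates and the rules for products and compositions now give size at most $(a\sigma)^{-C}$.

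\medskip\noindent\textit{End of the proof.}
Write $\tau=2\pi N/a+t_0$, with $N\geq0$ an integer and $0\leq t_0<2\pi/a$. The map $E_{t_0}$ is a word of length at most $C/\varepsilon$, which settles the case $N=0$.

Otherwise, on $\Omega$ we have $E_{2\pi N/a}=g_m\cdots g_1$, where the $g_i$ are generators and $m\leq C\log^2(\tau+2)$. Take $\sigma=\varepsilon/(Cm)$. Let $\phi_i$ be the smooth map just constructed for $g_i$, and $Z_i\subset\Omega$ its exceptional set.

If $q\in\Omega$ and $g_{i-1}\cdots g_1q\notin Z_i$ for every $i$, then $\phi_m\cdots\phi_1q=E_{2\pi N/a}\,q$. Since the $g_i$ preserve the measure, this equality holds on $M$ outside a set of measure at most $\varepsilon/2+Cm\sigma\leq\varepsilon$.

By Proposition \ref{pr:synthesis}, the map $\phi_m\cdots\phi_1$ is uniformly within $\delta$ of a word $W$ of length at most
$$
\big(m\,(a\sigma)^{-1}\log(1/\delta)\big)^C\leq\big(\varepsilon^{-1}\log(\tau/\delta)\big)^{C'}\,,
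$$
with $C'$ absolute. As $E_{t_0}$ preserves the measure, the word $WE_{t_0}$ is an $(\varepsilon,\delta)$-approximation of $E_\tau$. We realise it by a piecewise constant control and reparametrise that control to have constant norm on $[0,T]$. \done

\section{Conclusions}

The cost of reproducing the exchange evolution of two classical spins of equal length has been estimated under three requirements of accuracy. If the evolution must be exact, the constant coupling is optimal for all times, and no choice of fields or bilinear couplings lowers the interaction cost. If a small enough uniform error is allowed, the least length still grows linearly with $\tau$.

If a small set of initial states may be discarded, the answer depends on the particles. For the identical particles of the integrable problem in \cite{De15}, at most $4\pi$ units of length can be saved. For different non-zero moments and fixed $\varepsilon,\delta\leq1/10$, the least length lies between $\log(\tau/4\pi)$ and a fixed power of $\log\tau$ when $\tau$ is large. The discarded set depends on $\tau$, and it cannot be dispensed with: by Theorem \ref{th:uniform}, the gates of these short controls must err by more than $\delta_0$ somewhere in it.

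Several questions remain open. We do not know whether the factor $1/4$ in Theorem \ref{th:uniform} can be brought close to $1$, and the constant $\delta_0$ is not explicit. The exponent in Theorem \ref{th:fast} has not been optimised, and we do not know whether a length of order $\log\tau$ can be attained. Finally, the quasi-morphisms used here require spheres of equal area, so spins of different lengths would need another argument.

\section*{References}

\begin{thebibliography}{99}

\bibitem{De15} M. Delgado-T\'ellez, A. Ibort, T. Rodr\'iguez de la Pe\~na, R. Salmoni. Optimal control of two coupled spinning particles in the Euler-Lagrange picture. \textit{J. Phys. A: Math. Theor.} \textbf{49} (2016); arXiv:1510.08133.

\bibitem{Kh01} N. Khaneja, R. Brockett, S.J. Glaser. Time optimal control in spin systems. \textit{Phys. Rev. A} \textbf{63} (2001) 032308.

\bibitem{Vi02} G. Vidal, K. Hammerer, J.I. Cirac. Interaction cost of nonlocal gates. \textit{Phys. Rev. Lett.} \textbf{88} (2002) 237902.

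\bibitem{At17} Y. Atia, D. Aharonov. Fast-forwarding of Hamiltonians and exponentially precise measurements. \textit{Nat. Commun.} \textbf{8} (2017) 1572.

\bibitem{Be22} P. Berger, D. Turaev. Generators of groups of Hamiltonian maps. arXiv:2210.14710.

\bibitem{Kz25} B. Kazandjian, E. Pozzoli, M. Sigalotti. Orbits and attainable Hamiltonian diffeomorphisms of mechanical Liouville equations. arXiv:2509.24960.

\bibitem{Be26} K. Beauchard, E. Pozzoli. Small-time controllability of affine systems and quadratic Lie brackets. arXiv:2611.02293.

\bibitem{Po02} L. Polterovich. Growth of maps, distortion in groups and symplectic geometry. \textit{Invent. Math.} \textbf{150} (2002) 655--686.

\bibitem{Ka73} A.B. Katok. Ergodic perturbations of degenerate integrable Hamiltonian systems. \textit{Math. USSR Izv.} \textbf{7} (1973) 535--571.

\bibitem{En03} M. Entov, L. Polterovich. Calabi quasimorphism and quantum homology. \textit{Int. Math. Res. Not.} (2003), no.~30, 1635--1676.

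\bibitem{En09} M. Entov, L. Polterovich. Rigid subsets of symplectic manifolds. \textit{Compos. Math.} \textbf{145} (2009) 773--826.

\bibitem{El10} Y. Eliashberg, L. Polterovich. Symplectic quasi-states on the quadric surface and Lagrangian submanifolds. arXiv:1006.2501.

\bibitem{Fu19} K. Fukaya, Y.-G. Oh, H. Ohta, K. Ono. Spectral invariants with bulk, quasi-morphisms and Lagrangian Floer theory. \textit{Mem. Amer. Math. Soc.} \textbf{260} (2019), no.~1254.

\bibitem{Kw22} Y. Kawamoto. Homogeneous quasimorphisms, $C^0$-topology and Lagrangian intersection. \textit{Comment. Math. Helv.} \textbf{97} (2022) 209--254; arXiv:2006.07844.

\bibitem{Da06} C.M. Dawson, M.A. Nielsen. The Solovay-Kitaev algorithm. \textit{Quantum Inf. Comput.} \textbf{6} (2006) 81--95.

\bibitem{Lu00} A. Lubotzky, S. Mozes, M.S. Raghunathan. The word and Riemannian metrics on lattices of semisimple groups. \textit{Publ. Math. IH\'ES} \textbf{91} (2000) 5--53.

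\bibitem{Oa16} J. Oakley, M. Usher. On certain Lagrangian submanifolds of $S^2\times S^2$ and $\mathbb{C}P^n$. \textit{Algebr. Geom. Topol.} \textbf{16} (2016) 149--209.

\bibitem{DLMF} F.W.J. Olver \textit{et al} (eds). \textit{NIST Handbook of Mathematical Functions}. Cambridge University Press (2010).

\bibitem{Ro93} L. Rodino. \textit{Linear Partial Differential Operators in Gevrey Spaces}. World Scientific (1993).

\end{thebibliography}

\end{document}
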